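\documentclass[journal,a4paper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\aalpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\mm}{\boldsymbol{m}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\Error}{\mathrm{Error}}
\newcommand{\im}{\mathrm{Im}}
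\newcommand{\eS}{\varepsilon_{\mathrm{S}}}
\newcommand{\eC}{\varepsilon_{\mathrm{C}}}
\newcommand{\eop}{\hfill$\blacksquare$}

\title{A Short Proof of the Fixed-rate Universal\\
Channel Coding Theorem from the Hash Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The purpose of this paper is to give a short, self-contained proof of the
fixed-rate universal channel coding theorem of Muramatsu and Miyake, which
concerns memoryless channels on finite alphabets and ensembles with the hash
property. We keep their hypotheses, their constants, and their code, with
encoder ties broken in a fixed order. One pointwise inequality removes the
channel before any average is taken, so a single code serves all the channels
at once. The same inequality gives their universal source coding theorem when
the ensemble is linear or has $\beta=0$. An example shows that the source
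theorem needs some such restriction.
\end{abstract}

\section{Introduction}

Muramatsu and Miyake \cite{HASH} defined the hash property, a bound on the
collisions of a random function. They showed that an ensemble of sparse
matrices has this property and that many coding theorems follow from it.
In \cite{MM} they applied it to fixed-rate universal coding.\footnote{All
numbering and all comments refer to the arXiv text of \cite{MM}. We have not
consulted the later journal version or its published correction, which may
address some of the points raised here.}
Their main result, \cite[Theorem 3]{MM}, states that a minimum-divergence
encoder and a minimum-entropy decoder form a universal channel code, and it
bounds the error probability explicitly.

The proof in \cite{MM} rests on three lemmas from \cite{HASH} and four lemmas
on types. It fixes a channel, divides the outputs into conditional type
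classes, counts the competing inputs for each class, and adds the results.
This bounds the ensemble average for that channel. A further argument, which
is not given there, is needed to obtain one code for all channels. A plain
union bound over types or channels does not supply it, because the parameters
of the hash property may converge arbitrarily slowly.

We shorten the proof by removing the channel first. Let
$Q(\uu|\vv)\equiv 2^{-nH(\uu|\vv)}$. If the decoder receives $\yy$ and
mistakes $\xx$ for $\xx'$, then
\[
 \mu_{Y|X}(\yy|\xx)\leq 2^{-nF}Q(\yy|\xx)\bigl[1+2^{nR_A}Q(\xx'|\yy)\bigr]
\]
for every channel whose error exponent at the type of $\xx$ is at least $F$.
Up to a polynomial factor, $Q$ is a conditional distribution, so the right
side can be summed directly. The result is a weighted count of collisions,
and the hash property bounds its mean. We need neither the sizes nor the
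probabilities of conditional type classes, we quote no lemma from \cite{HASH}
or \cite{MM}, and universality requires no separate step. The whole proof
consists of (\ref{eq:id}), (\ref{eq:kraft}), Lemma~\ref{lem:weight}, and
Section~\ref{sec:proof-channel}.

We also treat the source coding theorem \cite[Theorem 1]{MM}. We obtain one
function for all sources when the ensemble is linear or has $\beta=0$, which
covers sparse matrices and universal classes of hash functions. For general
ensembles we obtain the bound on the ensemble average for each source. The
Appendix shows that the convergence claim of that theorem is false in this
generality.

The ingredients have precedents. Selecting a code by a criterion that does
not involve the channel is the idea behind the packing lemma of Csisz\'ar and
K\"orner \cite{CK} and its linear counterpart \cite{CSI82}. Those lemmas
impose one constraint for each joint type, whereas we use one truncated sum.
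The sum of $Q$ is Shtarkov's normalizer \cite{SHT}. Kraft-type sums are used
for universal decoding by Ziv \cite{ZIV} and by Elkayam and Feder \cite{EF},
who reach a deterministic code through a union bound over channels. Applying
Jensen's inequality to a reciprocal in place of a covering lemma is the
technique of Yassaee, Aref, and Gohari \cite{YAG}. The later hash-based proof
in \cite{SIDE} concerns a known channel and a stochastic encoder.

\section{Definitions and Notations}

Alphabets are finite, logarithms have base $2$, and sources $\mu_X$ and
channels $\mu_{Y|X}$ are stationary and memoryless. For possibly non-linear
functions $A$ and $B$ on $\X^n$, we write
\begin{gather*}
 \C_A(\cc)\equiv\{\xx: A\xx=\cc\},\qquad
 \C_{AB}(\cc,\mm)\equiv\C_A(\cc)\cap\C_B(\mm),
 \\
 \N_A(\xx)\equiv\{\xx'\neq\xx: A\xx'=A\xx\}.
\end{gather*}
The type and the conditional type of sequences are $\nu_{\uu}$ and
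$\nu_{\uu|\vv}$, and the corresponding empirical entropies are $H(\uu)$ and
$H(\uu|\vv)$. The set of sequences of type $\nu_U$ is $\T_U$. Divergence and
conditional divergence are $D(\cdot\|\cdot)$ and $D(\cdot\|\cdot|\cdot)$.
We put $|s|^+\equiv\max\{s,0\}$ and $\lambda_{\U}\equiv|\U|\log(n+1)/n$,
and we abbreviate $\lambda_{\U\times\V}$ to $\lambda_{\U\V}$.

For $\uu\in\U^n$ and $\vv\in\V^n$, let
\[
 Q(\uu|\vv)\equiv 2^{-nH(\uu|\vv)}=\prod_{i=1}^n\nu_{\uu|\vv}(u_i|v_i).
\]
We use two facts about $Q$:
\begin{gather}
 \mu_{Y|X}(\yy|\xx)=Q(\yy|\xx)\,2^{-nD(\nu_{\yy|\xx}\|\mu_{Y|X}|\nu_{\xx})},
 \label{eq:id}
 \\
 \sum_{\uu}Q(\uu|\vv)\leq 2^{n\lambda_{\U\V}}-1.
 \label{eq:kraft}
\end{gather}
The first restates the definition of divergence. For the second, consider the
sequences $\uu$ that have a given joint type with $\vv$. On them
$Q(\cdot|\vv)$ agrees with a single product distribution, so they contribute
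at most $1$. Each joint type is specified by a non-zero vector in
$\{0,\ldots,n\}^{\U\times\V}$, which proves (\ref{eq:kraft}). Conditioning on
a one-letter alphabet gives the same two facts for
$Q(\xx)\equiv2^{-nH(\xx)}$.

\section{$(\aalpha,\bbeta)$-hash Property}

We recall the definition in the form used in \cite{MM}.

\begin{df}
For each $n$, let $p_A$ be a distribution on a set $\A$ of functions
$A:\X^n\to\X^{l_A}$ with a common image $\im\A$. The ensemble $(\A,p_A)$ has
an \emph{$(\aalpha_A,\bbeta_A)$-hash property} if the non-negative numbers
$\alpha_A=\alpha_A(n)$ and $\beta_A=\beta_A(n)$ satisfy
\begin{equation}
 \frac1n\log\frac{|\X|^{l_A}}{|\im\A|}\to0,\qquad
 \alpha_A\to1,\qquad \beta_A\to0
 \label{eq:limits}
\end{equation}
and, for all $\T,\T'\subset\X^n$,
\[
 \sum_{\xx\in\T,\ \xx'\in\T'}p_A(\{A:A\xx=A\xx'\})
 \leq|\T\cap\T'|+\frac{|\T||\T'|\alpha_A}{|\im\A|}
 +\min\{|\T|,|\T'|\}\beta_A.
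\]
\end{df}

We need only the case $\T=\{\xx\}$, $\T'=\G-\{\xx\}$, which gives
\begin{equation}
 E_A\bigl[|\G\cap\N_A(\xx)|\bigr]\leq\frac{\alpha_A|\G|}{|\im\A|}+\beta_A
 \qquad\text{for all }\xx\in\X^n,\ \G\subset\X^n.
 \label{eq:hash}
\end{equation}
This inequality extends from sets to weights.

\begin{lem}
\label{lem:weight}
If (\ref{eq:hash}) holds, then for every $\xx$ and every
$f:\X^n\to[0,\infty)$,
\[
 E_A\Biggl[\min\Biggl\{1,\sum_{\xx'\in\N_A(\xx)}f(\xx')\Biggr\}\Biggr]
 \leq\frac{\alpha_A}{|\im\A|}\sum_{\xx'\in\X^n}f(\xx')+\beta_A.
\]
\end{lem}
\begin{IEEEproof}
Replacing $f$ by $\min\{f,1\}$ preserves the left side and does not increase
the right side, so we may assume that $f\leq1$. Now apply (\ref{eq:hash}) to
$\G=\{\xx':f(\xx')>s\}$ and integrate over $s\in[0,1]$.
\end{IEEEproof}

\section{Fixed-rate Lossless Universal Source Coding}

Fix $R>0$ and let $|\X|^{l_A}=2^{nR}$. The source code of \cite{MM} sends
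$A\xx$ and decodes by
\[
 g_A(\cc)\equiv\arg\min_{\xx'\in\C_A(\cc)}H(\xx'),
\]
with ties broken arbitrarily. Let $\Error_X(A)$ be the $\mu_X$-probability
that $g_A(A\xx)\neq\xx$. Define
\begin{gather*}
 F_X(R)\equiv\min_{U'}\bigl[D(\nu_{U'}\|\mu_X)+|R-H(U')|^+\bigr],
 \\
 \eS(F)\equiv\gamma\,2^{-n[F-2\lambda_{\X}]}+\beta_A,\qquad
 \gamma\equiv\max\left\{\frac{\alpha_A|\X|^{l_A}}{|\im\A|},1\right\},
\end{gather*}
where $U'$ ranges over the types of length $n$.

\begin{thm}
\label{thm:source}
Let $(\A,p_A)$ have an $(\aalpha_A,\bbeta_A)$-hash property.
\begin{enumerate}
\item Every source satisfies $E_A[\Error_X(A)]\leq\eS(F_X(R))$.
\item Suppose also that the functions in $\A$ are linear, or that
 $\beta_A=0$. Then for every $n$ and $F\geq0$, some $A\in\A$ satisfies
 $\Error_X(A)\leq\eS(F)$ for all sources with $F_X(R)\geq F$. Moreover, one
 sequence of such functions has vanishing error probability for every source
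 with $H(X)<R$.
\end{enumerate}
\end{thm}

\begin{rem}
The bound in \cite[Theorem 1]{MM} is $\eS(\inf F_X(R))$. That theorem is
stated without the additional assumption of part 2, but its convergence claim
then fails; see the Appendix. The channel theorem below needs no such
assumption.
\end{rem}

\section{Fixed-rate Universal Channel Coding}

Fix $R_A,R_B>0$ and an input distribution $\mu_X$. Let $(\A,p_A)$ and
$(\B,p_B)$ be ensembles with $|\im\A|=2^{nR_A}$ and $|\im\B|=2^{nR_B}$. As in
\cite{MM}, the joint ensemble $(\A\times\B,p_A\times p_B)$ consists of the
functions $\xx\mapsto(A\xx,B\xx)$, and the denominator in its hash property
is $|\im\A||\im\B|$.

A code is specified by $A\in\A$, $B\in\B$, and $\cc\in\im\A$. It encodes a
message $\mm\in\im\B$ as $g_{AB}(\cc,\mm)$ and decodes an output $\yy$ as
$Bg_A(\cc,\yy)$, where
\begin{align*}
 g_{AB}(\cc,\mm)&\equiv\arg\min_{\xx'\in\C_{AB}(\cc,\mm)}D(\nu_{\xx'}\|\mu_X),
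 \\
 g_A(\cc,\yy)&\equiv\arg\min_{\xx'\in\C_A(\cc)}H(\xx'|\yy).
\end{align*}
Let $\nu_U$ be a type of length $n$ that minimizes $D(\nu_U\|\mu_X)$, and fix
any ordering of $\X^n$ that begins with $\T_U$. The encoder breaks ties in
favor of the earliest sequence. Such a rule is implicit in
\cite[Eq.~(20)]{MM}, where the encoder must prefer a fixed subset of $\T_U$.
The decoder may break ties arbitrarily.

Let $\Error_{Y|X}(A,B,\cc)$ be the error probability for a uniformly
distributed message, where an empty $\C_{AB}(\cc,\mm)$ counts as an error.
The error exponent is
\[
 F_{Y|X}(R_A)\equiv\min_{V|U}
 \bigl[D(\nu_{V|U}\|\mu_{Y|X}|\nu_U)+|R_A-H(U|V)|^+\bigr],
\]
where $V|U$ ranges over the conditional types of an output given an input in
$\T_U$.

\begin{thm}
\label{thm:channel}
Let $(\A,p_A)$ have an $(\aalpha_A,\bbeta_A)$-hash property, and let the
joint ensemble have an $(\aalpha_{AB},\bbeta_{AB})$-hash property. Suppose
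that $H(X)>R_A+R_B$ and that $\kappa=\kappa(n)$ satisfies
\begin{equation}
 \kappa\to\infty,\qquad \kappa\beta_A\to0,\qquad \frac{\log\kappa}n\to0.
 \label{eq:kappa}
\end{equation}
Then for all sufficiently large $n$ and every $F\geq0$, some code $(A,B,\cc)$
satisfies
\begin{equation}
 \Error_{Y|X}(A,B,\cc)\leq\eC(F)\equiv
 \alpha_{AB}-1+\frac{\beta_{AB}+1}{\kappa}
 +2\kappa\Bigl[\max\{\alpha_A,1\}2^{-n[F-2\lambda_{\X\Y}]}+\beta_A\Bigr]
 \label{eq:main}
\end{equation}
simultaneously for all channels with $F_{Y|X}(R_A)\geq F$. Moreover, one
sequence of such codes has vanishing error probability on every channel with
$H(X|Y)<R_A$.
\end{thm}

\begin{rem}
The choice $F=\inf F_{Y|X}(R_A)$ gives exactly the inequality of
\cite[Theorem 3]{MM}, and here the infimum may be taken over any class of
channels. In \cite{MM}, convergence is deduced from the positivity of the
infimum over all channels with $H(X|Y)<R_A$. That infimum is not bounded away
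from zero, since $H(X|Y)$ can be arbitrarily close to $R_A$. We obtain
convergence instead by letting $F$ tend to zero slowly.
\end{rem}

\begin{rem}
\label{rem:each}
Under the same hypotheses and for large $n$, there is also a code that
satisfies $\Error_{Y|X}(A,B,\cc)\leq2\eC(F_{Y|X}(R_A))$ for all channels.
Thus, at the cost of a factor of $2$, each channel keeps its own exponent in
the bound. This addition is proved in Section~\ref{sec:each} and is not
needed for the theorem.
\end{rem}

\section{Proof of Theorems}

The two theorems are proved independently of each other. We write
$t\equiv2^{-nF}$ throughout.

\subsection{Proof of Theorem \ref{thm:source}}

Let $K\equiv2^{n\lambda_{\X}}-1$, so that
$tK+t\gamma K^2+\beta_A\leq\eS(F)$. Suppose that $F_X(R)\geq F$ and that
$\xx$ is decoded wrongly. Then some $\xx'\in\N_A(\xx)$ has
$Q(\xx')\geq Q(\xx)$. By (\ref{eq:id}) and the definition of $F_X$,
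\begin{equation}
 \mu_X(\xx)\leq tQ(\xx)\max\{1,2^{nR}Q(\xx)\}
 \leq tQ(\xx)\Biggl[1+2^{nR}\sum_{\xx'\in\N_A(\xx)}Q(\xx')\Biggr].
 \label{eq:point-source}
\end{equation}

For part 1, take $F=F_X(R)$ and consider $\xx$ with $\mu_X(\xx)>0$. Put
$r\equiv tQ(\xx)/\mu_X(\xx)$. By (\ref{eq:point-source}), the indicator of an
error at $\xx$ is at most
$r+\min\{1,r2^{nR}\sum_{\xx'\in\N_A(\xx)}Q(\xx')\}$. By
Lemma~\ref{lem:weight} and (\ref{eq:kraft}), its mean is at most
$r(1+\gamma K)+\beta_A$. Averaging over $\mu_X$ and using (\ref{eq:kraft})
again proves part 1.

For part 2, summing (\ref{eq:point-source}) over the wrongly decoded $\xx$
gives
\[
 \Error_X(A)\leq tK+\min\Biggl\{1,\;
 t2^{nR}\sum_{\xx}\sum_{\xx'\in\N_A(\xx)}Q(\xx)Q(\xx')\Biggr\}.
\]
The right side does not involve the source, so it suffices to show that the
minimum has mean at most $t\gamma K^2+\beta_A$. If $\beta_A=0$, this follows
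from (\ref{eq:kraft}), because by (\ref{eq:hash}) each $\xx'$ lies in
$\N_A(\xx)$ with probability at most $\alpha_A/|\im\A|$. In the linear case
we have $\N_A(\xx)=\xx+\N_A(\zero)$, and we apply Lemma~\ref{lem:weight} at
$\zero$ with $f(\zz)\equiv t2^{nR}\sum_{\xx}Q(\xx)Q(\xx+\zz)$.

Finally, take $F=(\sqrt n+\log\gamma)/n$. Then $F\to0$ and $\eS(F)\to0$ by
(\ref{eq:limits}). If $H(X)<R$, then $D(\nu\|\mu_X)+|R-H(\nu)|^+$ is positive
and lower semicontinuous on the compact set of all distributions $\nu$. It
therefore has a positive minimum, and $F_X(R)\geq F$ for all large $n$.
\eop

\subsection{Proof of Theorem \ref{thm:channel}}
\label{sec:proof-channel}

Let $a\equiv2^{nR_A}$, $b\equiv2^{nR_B}$, and
$K\equiv2^{n\lambda_{\X\Y}}-1$.

We begin with the decoder. Let $\xx\in\T_U$ and $F_{Y|X}(R_A)\geq F$. If
$g_A(A\xx,\yy)\neq\xx$, then some $\xx'\in\N_A(\xx)$ has
$Q(\xx'|\yy)\geq Q(\xx|\yy)$. Since
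$2^{n|R_A-H(\xx|\yy)|^+}=\max\{1,aQ(\xx|\yy)\}$, identity (\ref{eq:id}) and
the definition of $F_{Y|X}$ give
\[
 \mu_{Y|X}(\yy|\xx)\leq tQ(\yy|\xx)\max\{1,aQ(\xx|\yy)\}
 \leq tQ(\yy|\xx)\Biggl[1+a\sum_{\xx'\in\N_A(\xx)}Q(\xx'|\yy)\Biggr].
\]
Sum over these $\yy$, using (\ref{eq:kraft}) and the fact that a probability
is at most $1$. The probability that the input $\xx$ is not recovered is then
at most
\begin{equation}
 e(\xx)\equiv tK+\min\Biggl\{1,\;t\sum_{\xx'\in\N_A(\xx)}w_{\xx}(\xx')\Biggr\},
 \qquad
 w_{\xx}(\xx')\equiv a\sum_{\yy}Q(\yy|\xx)Q(\xx'|\yy).
 \label{eq:e}
\end{equation}
By (\ref{eq:kraft}) we have $\sum_{\xx'}w_{\xx}(\xx')\leq aK^2$, so
Lemma~\ref{lem:weight} yields
\begin{equation}
 E_A[e(\xx)]\leq tK+t\alpha_AK^2+\beta_A
 \leq\max\{\alpha_A,1\}2^{-n[F-2\lambda_{\X\Y}]}+\beta_A\equiv\eta.
 \label{eq:mean}
\end{equation}

We turn to the encoder. Let $\T$ consist of the first $\lceil\kappa ab\rceil$
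sequences in the ordering, and put $\rho\equiv|\T|/(ab)$. Since
$\nu_U\to\mu_X$, Stirling's formula gives
$\frac1n\log|\T_U|\to H(X)>R_A+R_B$. Hence, by (\ref{eq:kappa}), we have
$\T\subset\T_U$ and $\kappa\leq\rho\leq2\kappa$ for all large $n$. For
$\xx\in\T$, let $N(\xx)\equiv|\T\cap\C_{AB}(A\xx,B\xx)|$. Exactly
$\sum_{\xx\in\T\cap\C_A(\cc)}1/N(\xx)$ messages $\mm$ have
$\T\cap\C_{AB}(\cc,\mm)\neq\emptyset$. They are encoded as distinct members
of $\T\cap\C_A(\cc)$, and each is decoded correctly whenever its input
sequence is recovered. Counting all other messages as errors, we obtain
\begin{equation}
 \Error_{Y|X}(A,B,\cc)\leq
 1-\frac1b\sum_{\xx\in\T\cap\C_A(\cc)}\left[\frac1{N(\xx)}-e(\xx)\right].
 \label{eq:code}
\end{equation}

The right side of (\ref{eq:code}) does not involve the channel, so
(\ref{eq:main}) follows once its mean is shown to be at most $\eC(F)$. Draw
$(A,B)$ from the joint ensemble and, independently, draw $\cc$ uniformly from
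$\im\A$. Given $(A,B)$, each $\xx$ lies in $\C_A(\cc)$ with probability
$1/a$. Also, (\ref{eq:hash}) for the joint ensemble gives
$E[N(\xx)]\leq1+\alpha_{AB}\rho+\beta_{AB}$. By (\ref{eq:mean}) and Jensen's
inequality $E[1/N]\geq1/E[N]$, the mean is at most
\[
 1-\frac{\rho}{1+\alpha_{AB}\rho+\beta_{AB}}+\rho\eta
 \leq\alpha_{AB}-1+\frac{\beta_{AB}+1}{\rho}+\rho\eta
 \leq\eC(F),
\]
where we used $1-1/z\leq z-1$ for $z>0$. This proves (\ref{eq:main}).

For the last assertion, take $F=(\sqrt n+\log\kappa)/n$. Then $F\to0$ and
$\eC(F)\to0$ by (\ref{eq:limits}) and (\ref{eq:kappa}). It remains to check
that a channel with $H(X|Y)<R_A$ has $F_{Y|X}(R_A)\geq F$ for all large $n$.
Otherwise $F_{Y|X}(R_A)\to0$ along a subsequence. Along it, Pinsker's
inequality and $\nu_U\to\mu_X$ force the minimizing joint types to converge
to $\mu_{XY}$. But then $|R_A-H(U|V)|^+\to R_A-H(X|Y)>0$, which is a
contradiction.
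\eop

\subsection{Proof of Remark \ref{rem:each}}
\label{sec:each}

We split the collision probabilities at the level $\alpha_A/a$, as is done in
the collision-resistance property of \cite{SIDE}. Fix $\xx\in\T$. Let
$p(\xx')$ be the probability that $\xx'\in\N_A(\xx)$, and let $\theta(\xx')$
be the largest number in $[0,1]$ with $\theta(\xx')p(\xx')\leq\alpha_A/a$.
The function $s\mapsto\min\{1,s\}$ is subadditive on $[0,\infty)$ and is at
most $1-\theta+\theta s$ for each $\theta\in[0,1]$. Thus, for every $t$,
\[
 e(\xx)\leq\sum_{\xx'\in\N_A(\xx)}[1-\theta(\xx')]
 +t\Biggl[K+\sum_{\xx'\in\N_A(\xx)}\theta(\xx')w_{\xx}(\xx')\Biggr].
\]
The first sum has mean $\sum_{\xx'}|p(\xx')-\alpha_A/a|^+$, which is at most
$\beta_A$ by (\ref{eq:hash}) with $\G=\{\xx':p(\xx')>\alpha_A/a\}$. The
coefficient of $t$ has mean at most $K+\alpha_AK^2$. So this upper bound on
$e(\xx)$ also satisfies (\ref{eq:mean}).

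Substituting it into (\ref{eq:code}) gives a bound $S+tL$, where $S,L\geq0$
depend only on $(A,B,\cc)$ and $E[S]+tE[L]\leq\eC(F)$ for every $F$. By
Markov's inequality, each of the events $S>2E[S]$ and $L>2E[L]$ has
probability less than $1/2$. Choose a code outside both events, and then set
$F=F_{Y|X}(R_A)$ for each channel.
\eop

\section{Conclusion}

For discrete memoryless channels whose exponent is at least a given value, we
bounded the error probability of the Muramatsu--Miyake code by a single
expression that depends on the collisions of the code and not on the channel.
Averaging this expression over ensembles with the hash property proves their
universal channel coding theorem with its original constants. For ensembles
that are linear or have $\beta_A=0$, the same method gives a universal source
code.

\appendix

We construct an ensemble with the hash property from which no universal
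source code can be chosen. This example is not used in the proofs.

Let $\X\equiv\{0,1\}$ and $R\equiv1/2$. For even $n$, put $l\equiv l_A=n/2$
and $k\equiv\lceil n^{1/5}\rceil$. Cut $[0,1)$ into $k^2$ consecutive
half-open intervals of equal length, and let $J_j$ be the union of those
whose index is congruent to $j$ modulo $k$. Let $\pi_j$ set the first bit of
$\xx$ to $0$ if the fraction of ones among $x_2,\ldots,x_n$ lies in $J_j$,
and let it leave $\xx$ unchanged otherwise. Define $A\xx\equiv G\pi_j(\xx)$.
Here $j$ is uniform modulo $k$, and $G$ is independent of $j$ and uniform
among the binary $l\times n$ matrices whose last $n-1$ columns have rank $l$.

Every such $A$ is onto, because $\pi_j$ fixes all sequences with $x_1=0$. For
$\zz\neq\zero$, the probability that $G\zz=\zero$ is $2^{-l}$ if $z_1=1$, and
it is $(2^{n-1-l}-1)/(2^{n-1}-1)\leq2^{-l}$ otherwise. Two distinct sequences
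are merged by $\pi_j$ only if they differ in the first bit alone, and then
for at most one $j$. A product $\T\times\T'$ contains at most
$\min\{|\T|,|\T'|\}$ such pairs. The ensemble therefore has the hash property
with $\alpha_A=1$ and $\beta_A=1/k$.

Now choose any member $A_n=G_n\pi_{j_n}$ for each even $n$. Let $O_n$ be the
union of the open middle halves of the intervals that form $J_{j_n}$. Every
point of $[0,1]$ is within $1/k$ of $O_n$, so $\bigcup_{n\geq n_0}O_n$ is
open and dense in $[0,1]$ for each $n_0$. By the Baire category theorem, some
$p\in(0,1/10)$ lies in infinitely many $O_n$. The source with $\mu_X(1)=p$
has $H(X)<R$.

Whenever $p\in O_n$, Chebyshev's inequality shows that the fraction of ones
among $x_2,\ldots,x_n$ lies in $J_{j_n}$ with probability at least
$1-4k^4/(n-1)$, which tends to $1$. On this event the codeword does not depend
on $x_1$, so any decoder fails with conditional probability at least $p$.
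Hence $\limsup_n\Error_X(A_n)\geq p>0$.

\begin{thebibliography}{9}
\bibitem{MM}
J.~Muramatsu and S.~Miyake, ``Hash property and fixed-rate universal coding
theorems,'' arXiv:0804.1183, 2008.

\bibitem{HASH}
J.~Muramatsu and S.~Miyake, ``Hash property and coding theorems for sparse
matrices and maximum-likelihood coding,'' arXiv:0801.3878, 2008.

\bibitem{SIDE}
J.~Muramatsu and S.~Miyake, ``Construction of a channel code from an
arbitrary source code with decoder side information,'' arXiv:1601.05879, 2016.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for
Discrete Memoryless Systems}. Academic Press, 1981.

\bibitem{CSI82}
I.~Csisz\'ar, ``Linear codes for sources and source networks: Error
exponents, universal coding,'' \emph{IEEE Trans. Inform. Theory}, vol.~28,
no.~4, pp.~585--592, 1982.

\bibitem{SHT}
Yu.~M.~Shtarkov, ``Universal sequential coding of single messages,''
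\emph{Probl. Inform. Transm.}, vol.~23, no.~3, pp.~175--186, 1987.

\bibitem{ZIV}
J.~Ziv, ``Universal decoding for finite-state channels,''
\emph{IEEE Trans. Inform. Theory}, vol.~31, no.~4, pp.~453--460, 1985.

\bibitem{EF}
N.~Elkayam and M.~Feder, ``Universal decoding via the pairwise error
probability,'' arXiv:2609.27887, 2026.

\bibitem{YAG}
M.~H.~Yassaee, M.~R.~Aref, and A.~Gohari, ``A technique for deriving one-shot
achievability results in network information theory,'' arXiv:1303.0696, 2013.
\end{thebibliography}

\end{document}
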